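\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\newcommand{\err}{\mathrm{err}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\sf T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
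\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}

\newtheorem{Theorem}{Theorem}
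\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Dimension-Optimal Transfer Component Analysis\\ via Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer Component Analysis (TCA) aligns a source and a target domain in a kernel feature space. Its random features version, RF-TCA, suits federated learning because the messages that clients exchange have a length set by the feature dimension. Feng et al.\ stated that $O(d\log(n)/\varepsilon^2)$ random Fourier features reproduce the exact transferred features up to error $\varepsilon$. Here $n$ is the sample size, $d$ is the intrinsic dimension of the kernel matrix, and the constant depends on a relative eigen-gap $\delta$.

In this paper, we determine the worst-case number of features up to universal constants. With regularization $\gamma$, it is $(d+1/\gamma)/(\delta\varepsilon)^2+d\log(d)/\delta^2$, whatever the sample size and the number of components. Every term is necessary. In particular, the earlier guarantee fails for small $\gamma$.

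We then show that a Gaussian compression of the features lowers the dimension to $O(d/(\delta\varepsilon)^2)$ for every $\gamma$, with no logarithmic factor. For $\gamma\le 1/d$, we prove that no data-oblivious feature map of any kind does better.
\end{abstract}

\begin{IEEEkeywords}
Random features, transfer component analysis, maximum mean discrepancy, oblivious embedding, lower bounds
\end{IEEEkeywords}

\section{Introduction}

A model trained on one group of devices often performs poorly on a new device whose data follow another distribution. Domain adaptation responds by learning a representation in which source and target look alike. Transfer Component Analysis (TCA)~\cite{pan} does so by extracting $m$ kernel features with prescribed covariance and small maximum mean discrepancy (MMD). It works with an $n\times n$ kernel matrix, which is costly to form and is not available when the data stay on different clients.

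Feng et al.~\cite{feng} replaced the Gaussian kernel by $N$ random Fourier features (RFFs)~\cite{rahimi}. The resulting method, RF-TCA, underlies their federated protocol, in which clients generate the feature map from a common seed and exchange mean feature vectors and a linear layer. The feature dimension therefore sets the communication cost. Their main result~\cite[Theorem~1]{feng} states that $N\ge C d\log(n)/\varepsilon^2$ gives transferred features with expected Frobenius error at most $\varepsilon$. In their proof, $C$ is of order $m/\delta^2$ for a relative eigen-gap $\delta$.

In this paper, we ask how many features are really needed, first for RFFs and then for any feature map that can be fixed before the data are seen.

\subsection{Our Approach and Contribution}

The matrix diagonalized by TCA is a centered kernel matrix minus a rank-one alignment term. The first part concentrates in spectral norm. The second is divided by an estimate of the squared MMD, which can be heavy-tailed, and we treat it separately in Frobenius norm. Our contributions, summarized in Table~\ref{tab}, are the following.
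\begin{enumerate}
\item We give a \textbf{sample-size-free guarantee} for RF-TCA, in which the factor $m\log n$ no longer appears (Theorem~\ref{thm:upper}). In its general form it needs only the $m$th eigen-gap.
\item We prove a \textbf{matching lower bound}, jointly in $d$, $\delta$, $\varepsilon$ and the regularization $\gamma$ (Theorem~\ref{thm:lower}). It shows that a term in $1/\gamma$, absent from~\cite{feng}, cannot be avoided with RFFs.
\item We find the \textbf{optimal dimension over all oblivious feature maps} when $\gamma\le1/d$. Compressed RFFs attain $O(d/(\delta\varepsilon)^2)$ for every $\gamma$ (Theorem~\ref{thm:compress}). The converse (Theorem~\ref{thm:oblivious}) assumes no linearity, unbiasedness, continuity, or independence between coordinates.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Feature dimension for expected error $\varepsilon$, when the intrinsic dimension is at most $d$ and the first $m$ relative eigen-gaps are at least $\delta$. Lower bounds are for $d$ above, and $\delta,\varepsilon$ below, universal constants.}
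\label{tab}
\begin{tabular}{llll}
\toprule
Features & Dimension & Range of $\gamma$ & Reference\\
\midrule
RFFs & $O\big(m d\log(n)/(\delta\varepsilon)^2\big)$ & see Remark~\ref{rem:compare} & \cite{feng}\\
RFFs & $\Theta\big((d+1/\gamma)/(\delta\varepsilon)^2+d\log(d)/\delta^2\big)$ & $\gamma>0$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Compressed RFFs & $O\big(d/(\delta\varepsilon)^2\big)$ & $\gamma>0$ & Theorem~\ref{thm:compress}\\
Any oblivious map & $\Omega\big(d/(\delta\varepsilon)^2\big)$ & $0<\gamma\le1/d$ & Theorem~\ref{thm:oblivious}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Organization of the Paper}

Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ee_a$ for coordinate vectors. Eigenvalues are listed in decreasing order. The intrinsic dimension of a p.s.d.\ matrix is $\dim(\K)=\tr\K/\|\K\|$. The letters $C,c$ stand for positive universal constants that may change between lines. Constants in $O,\Omega,\Theta$ are universal unless stated otherwise.

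Section~\ref{sec:prelim} reviews earlier work and sets up the problem. Section~\ref{sec:rff} treats RFFs, and Section~\ref{sec:obl} treats general oblivious maps. The results that we quote are collected in Appendix~\ref{app:lemmas}, and the two lower bounds are proved in Appendices~\ref{app:lower} and~\ref{app:obl}.

\section{Previous Efforts and Preliminaries}
\label{sec:prelim}

\subsection{Review of Previous Efforts}

\subsubsection{Random features and kernel PCA}
Spectral norm bounds for RFF Gram matrices appear in~\cite{lopez} and~\cite[Section~6.5]{tropp}; the analysis of~\cite{feng} rests on the latter. In such bounds, Minsker's inequality~\cite{minsker} replaces $\log n$ by the logarithm of the intrinsic dimension. Kernel PCA with random features is studied statistically in~\cite{sterge,ullah}. Bounds for empirical eigenspaces that weight each eigenvalue by its own gap are developed in~\cite{jirak,jmsw}. Without the alignment term, our upper bound is in the spirit of these works and uses standard tools. They do not cover that term, which is a nonlinear function of the Gram matrix.

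\subsubsection{Random features and the MMD}
RFFs estimate the squared MMD with additive error $O(N^{-1/2})$~\cite{sutherland}, and a fixed number of them does not give a consistent two-sample test~\cite{choi}. TCA requires relative accuracy. Limits on the relative accuracy of RFFs are known for kernel distances~\cite{cheng} and for regularized spectral approximation~\cite{avron}. One of our hard instances borrows from~\cite{avron} the idea of an oscillating vector on a lattice, which only rare frequencies detect.

\subsubsection{Compression and oblivious lower bounds}
Generating many random features and then projecting them is due to Hamid et al.~\cite{hamid}. A Gaussian projection to dimension $O(d/\eta^2)$ preserves a Gram matrix up to relative spectral error $\eta$~\cite{kl,cnw}, which is optimal for linear sketches and that notion of error~\cite{nn}. For arbitrary feature maps, \cite{msw} proves a lower bound for the approximation of single Gaussian kernel values. Neither lower bound applies to a map that only has to reproduce transferred features. Ours counts sign patterns with Warren's theorem~\cite{warren}, a method known from sign-rank and half-space embeddings~\cite{afr,bes}. Far-apart copies of a high-dimensional configuration, which we also use, appear in the coreset lower bound of~\cite{pt}.

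\subsection{Transfer Component Analysis with a Feature Map}

Let $\X=[\x_1,\dots,\x_n]\in\RR^{p\times n}$ consist of $n_S$ source and $n_T$ target points, with repetitions allowed. Let $\ell_i=1/n_S$ for source points and $\ell_i=-1/n_T$ for target points. Put $\bH=\I-\one\one^\T/n$ and $K_{ij}=\exp(-\|\x_i-\x_j\|^2/(2\sigma^2))$, and fix $\gamma>0$. Given a feature matrix $\bPhi\in\RR^{D\times n}$, consider
\begin{equation}\label{eq:tca}
\min_{\W\in\RR^{D\times m}}\ \tr\big(\W^\T(\bPhi\bell\bell^\T\bPhi^\T+\gamma\I)\W\big)
\quad\text{s.t.}\quad \W^\T\bPhi\bH\bPhi^\T\W=\I_m .
\end{equation}
The choice $\bPhi=\K^{1/2}$ gives the exact problem, called R-TCA in~\cite{feng}. The following choice gives RF-TCA.

\begin{Definition}[Random Fourier features,~\cite{rahimi}]
Let the rows of $\bOmega\in\RR^{N\times p}$ be independent copies of $\bomega\sim\mathcal N(0,\sigma^{-2}\I)$. The RFF matrix is
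$\bSigma=N^{-1/2}\left[\begin{smallmatrix}\cos(\bOmega\X)\\ \sin(\bOmega\X)\end{smallmatrix}\right]\in\RR^{2N\times n}$.
\end{Definition}

Write $\hat\K=\bPhi^\T\bPhi$ and
\begin{equation}\label{eq:B}
s=\gamma+\bell^\T\K\bell,\qquad \bb=\bH\K\bell/\sqrt s,\qquad \B=\bH\K\bH-\bb\bb^\T ,
\end{equation}
and define $\hat s,\hat\bb,\hat\B$ from $\hat\K$ in the same way. By the Sherman--Morrison formula,
$\hat\B=\gamma\bH\bPhi^\T(\gamma\I+\bPhi\bell\bell^\T\bPhi^\T)^{-1}\bPhi\bH\succeq0$.
As $\W$ ranges over the solutions of~\eqref{eq:tca}, the transferred features $\bH\bPhi^\T\W$ range over the orthonormal bases of top-$m$ eigenspaces of $\hat\B$; see~\cite[Appendix~C]{feng}.

Let $(\lambda_i,\uu_i)$ be the eigenpairs of $\B$ and $\bU=[\uu_1,\dots,\uu_m]$. We measure the error by
\[
\err=\max_{\hat\bU}\dist(\hat\bU,\bU),\qquad
\dist(\hat\bU,\bU)=\min_{\mathbf O^\T\mathbf O=\I_m}\|\hat\bU-\bU\mathbf O\|_F ,
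\]
where $\hat\bU$ ranges over all choices of top $m$ orthonormal eigenvectors of $\hat\B$. These include null vectors if $\hat\B$ has rank below $m$, in which case~\eqref{eq:tca} is infeasible. Each $\bU\mathbf O$ equals $\bH\K\W$ for an R-TCA solution $\W$, and such a solution is the comparison matrix in~\cite[Theorem~1]{feng}. Thus $\EE\,\err\le\varepsilon$ is the conclusion of that theorem.

The relative eigen-gaps are $\delta_i=(\lambda_i-\lambda_{i+1})/\|\K\|\in[0,1]$. For given $\gamma$, let $\mathcal C(d,\delta)$ be the class of all instances, with any $n_S,n_T,p,m$, such that $\dim(\K)\le d$ and $\min_{i\le m}\delta_i\ge\delta$.

\section{The Feature Complexity of RF-TCA}
\label{sec:rff}

In this section, we show that the number of RFFs needed on $\mathcal C(d,\delta)$ is of order
\begin{equation}\label{eq:Nstar}
N_\star=\frac{d+1/\gamma}{\delta^2\varepsilon^2}+\frac{d\log(2d)}{\delta^2}.
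\end{equation}

\subsection{Performance Guarantee of RF-TCA}

Let $f(\bomega)=\sum_j\ell_je^{\ii\bomega^\T\x_j}$, so that $\EE|f|^2=\bell^\T\K\bell$ is the squared MMD. Define
\[
\Gamma=\sum_{i\le m}\frac{\|\K\|^2}{(\lambda_i-\lambda_{m+1})^2},\qquad
\kappa=\frac{\Var(|f(\bomega)|^2)}{(\gamma+\bell^\T\K\bell)^2}.
\]
One always has $\delta_m^{-2}\le\Gamma\le m\delta_m^{-2}$. On $\mathcal C(d,\delta)$, one has $\Gamma\le\sum_{k\ge1}(k\delta)^{-2}\le2\delta^{-2}$. Since $|f|\le2$,
\begin{equation}\label{eq:kappa}
\kappa\le\frac{4\,\bell^\T\K\bell}{(\gamma+\bell^\T\K\bell)^2}\le\frac1\gamma .
\end{equation}

\begin{Theorem}[Performance guarantee for RF-TCA]\label{thm:upper}
Let $d=\dim(\K)$, $\delta_m>0$ and $\bPhi=\bSigma$. If $N\ge Cd\log(2d)/\delta_m^2$, then
\[
\EE\,\err^2\le\frac CN\Big(d\,\Gamma+\frac{\kappa}{\delta_m^2}\Big).
\]
In particular, $N\ge CN_\star$ gives $\EE\,\err^2\le\varepsilon^2$ for every instance in $\mathcal C(d,\delta)$.
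\end{Theorem}

The proof uses a deterministic bound that needs no concentration of $\hat s$.

\begin{Lemma}[Perturbation of transferred features]\label{lem:pert}
Let $\|\K\|=1$, let $\hat\K=\K+\E$ be p.s.d., and put $\Xi=\|\E\bell\|/\sqrt s+|\bell^\T\E\bell|/s$. Then
\[
\err^2\le C\sum_{i\le m}\frac{\|\E\uu_i\|^2}{(\lambda_i-\lambda_{m+1})^2}
+\frac{C}{\delta_m^2}\Big(\Xi^2+\|\E\|_F^2\,1_{\{\|\E\|>\delta_m/4\}}\Big).
\]
\end{Lemma}

\begin{proof}
We have $\|\bb\|^2\le1$, $\|\hat\bb\|^2\le\|\hat\K\|$ and
\[
\hat\bb-\bb=\bH\E\bell/\sqrt s+\big(1-\sqrt{\hat s/s}\big)\hat\bb .
\]
If $\|\E\|\le1$, the inequality $|1-\sqrt r|\le|1-r|$ gives $\|\hat\bb-\bb\|\le\sqrt2\,\Xi$, and hence
\begin{equation}\label{eq:rankone}
\|\hat\bb\hat\bb^\T-\bb\bb^\T\|_F\le4\Xi .
\end{equation}
If $\|\E\|>1$, the left-hand side is at most $2+\|\E\|\le3\|\E\|$. So in all cases $\|\hat\B-\B\|_F\le4\Xi+4\|\E\|_F$, and Lemma~\ref{lem:dk} proves the claim when $\|\E\|>\delta_m/4$.

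Now let $\|\E\|\le\delta_m/4$. Let $\B'=\B+\bH\E\bH$ have eigenpairs $(\lambda_j',\uu_j')$ and top-$m$ eigenvector matrix $\bU'$. By Weyl's inequality its $m$th gap is at least $\delta_m/2$. Lemma~\ref{lem:dk} and~\eqref{eq:rankone} then give $\dist(\hat\bU,\bU')\le C\Xi/\delta_m$. For $i\le m$ we have $\bH\uu_i=\uu_i$, so
\[
\sum_j(\lambda_j'-\lambda_i)^2(\uu_i^\T\uu_j')^2=\|(\B'-\lambda_i\I)\uu_i\|^2\le\|\E\uu_i\|^2 .
\]
Moreover $\lambda_i-\lambda_j'\ge\frac34(\lambda_i-\lambda_{m+1})$ for $j>m$. Therefore
\[
\dist(\bU',\bU)^2\le2\sum_{i\le m<j}(\uu_i^\T\uu'_j)^2\le4\sum_{i\le m}\frac{\|\E\uu_i\|^2}{(\lambda_i-\lambda_{m+1})^2},
\]
and the triangle inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Divide $\K$, $\hat\K$ and $\gamma$ by $\|\K\|$, which leaves all eigenvectors unchanged. Then $\hat\K$ is the average of $N$ independent copies of a p.s.d.\ matrix $\Y$ with $\EE\Y=\K$ and $\tr\Y=d$. In particular $\Y^2\preceq d\Y$. For every vector $\vv$,
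\begin{equation}\label{eq:mom}
\EE\|\E\vv\|^2\le\frac dN\vv^\T\K\vv,\qquad
\EE(\bell^\T\E\bell)^2=\frac{\kappa s^2}N,\qquad
\EE\|\E\|_F^4\le\frac{Cd^4}{N^2}.
\end{equation}
The last bound uses $\EE\|\sum_{k\le N}\Z_k\|_F^4\le3N^2\EE\|\Z_1\|_F^4$ for i.i.d.\ centered $\Z_k$, which follows by expanding the fourth power. Lemma~\ref{lem:bern} with $L=d/N$ and $\V=d\K/N$ gives
\begin{equation}\label{eq:tail}
\PP(\|\E\|>\delta_m/8)\le8d\exp(-cN\delta_m^2/d)\le d^{-2}/2 .
\end{equation}
In Lemma~\ref{lem:pert}, the sum has expectation at most $d\Gamma/N$, and $\EE\,\Xi^2\le2(d+\kappa)/N$. By Cauchy--Schwarz, $\EE\|\E\|_F^21_{\{\|\E\|>\delta_m/4\}}\le Cd/N$. Since $\Gamma\ge\delta_m^{-2}$, the first claim follows. The second follows from $\Gamma\le2\delta^{-2}$ and~\eqref{eq:kappa}.
\end{proof}

\begin{Remark}[Data of bounded radius]\normalfont
If the data lie in a ball of radius $R\sigma$ with $R$ fixed, then $\kappa\le\gamma^{-o(1)}$ as $\gamma\to0$, uniformly in $n$ and $p$. To see this, center the ball at the origin, which does not change $|f|$. The Taylor polynomial $f_k$ of $f$ of degree $k-1$ satisfies
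$\|f-f_k\|_{L^4}\le2R^k(4k)^{k/2}/k!\le2(2eR/\sqrt k)^k$.
This is at most $\sqrt\gamma$ for some $k=o(\log(1/\gamma))$. Gaussian hypercontractivity gives $\|f_k\|_{L^4}\le3^{k/2}\|f_k\|_{L^2}\le2\cdot3^{k/2}\sqrt s$, and so $\kappa\le9^{k+2}$.
\end{Remark}

\subsection{A Matching Lower Bound}

\begin{Theorem}[Lower bound for RF-TCA]\label{thm:lower}
There are universal constants $c,d_0>0$ such that the following hold for $\bPhi=\bSigma$ and all $\delta,\varepsilon\in(0,c]$.
\begin{enumerate}
\item[(i)] For all $d\ge d_0$, $\gamma>0$ and $1\le N\le cN_\star$, some instance in $\mathcal C(d,\delta)$ has $\EE\,\err>\varepsilon$.
\item[(ii)] For arbitrarily large $n$, there are $\gamma=\Theta(1/(n\delta^2))$ and an instance in $\mathcal C(4,\delta)$ of $n$ points on a line such that $\EE\,\err\ge c$ with $N=n$.
\end{enumerate}
All these instances have $m=1$, $n_S=n_T$ and $\K\succ0$.
\end{Theorem}

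Each term of~\eqref{eq:Nstar} has its own cause. The term in $d$ comes from the top eigenvector leaking into $d$ competing directions. The term in $d\log d$ comes from one of these directions overtaking it. The term in $1/\gamma$ comes from interleaved source and target points, for which $\hat s/s$ fluctuates by $(\gamma N)^{-1/2}$. The proof is in Appendix~\ref{app:lower}.

\begin{Remark}[Comparison with~\cite{feng}]\label{rem:compare}\normalfont
When $\kappa=O(d)$, for instance when $\gamma\ge1/d$, Theorem~\ref{thm:upper} replaces the factor $m\log(n)/\varepsilon^2$ of~\cite{feng} by $1/\varepsilon^2+\log(2d)$. By Theorem~\ref{thm:lower}(ii), no bound $N=O(d\log(n)/\varepsilon^2)$ holds uniformly in $\gamma$ over instances with gap at least $\delta$. The step that fails is in the proof of~\cite[Corollary~1]{feng}, where $\|\bell\bell^\T\hat\K\|=\|\bell\|\|\hat\K\bell\|$ is replaced by the smaller number $\bell^\T\hat\K\bell$. The statement in~\cite{feng} measures the gap on $\B/\gamma$, while its proof uses $\B$. For $\gamma\le1$, our instances have gap at least $\delta$ under both readings.
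\end{Remark}

\section{Communication-Efficient TCA via Compressed Features}
\label{sec:obl}

In a federated protocol, the length of the messages matters more than the number of frequencies evaluated locally. We therefore allow any feature map that the clients can draw from a shared seed.

\begin{Definition}[Oblivious feature map]
An oblivious feature map of dimension $D$ is a random function $\phi\colon\RR^p\to\RR^D$ whose law does not depend on the data or on the sample sizes. The law may depend on $p,\sigma,\gamma,d,\delta,\varepsilon$. The map is used by solving~\eqref{eq:tca} with $\bPhi=[\phi(\x_1),\dots,\phi(\x_n)]$.
\end{Definition}

\subsection{Performance Guarantee of Compressed RF-TCA}

Following~\cite{hamid}, let $\R\in\RR^{D\times2N}$ have i.i.d.\ $\mathcal N(0,1/D)$ entries, independent of $\bOmega$, and take $\bPhi=\R\bSigma$.

\begin{Theorem}[Performance guarantee after compression]\label{thm:compress}
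Let $d=\dim(\K)$ and $\delta_m>0$. If $N\ge Cd\log(2d)/\delta_m^2$ and $D\ge Cd/\delta_m^2$, then
\[
\EE\,\err^2\le\frac{Cd\,\Gamma}{D}+\frac CN\Big(d\,\Gamma+\frac\kappa{\delta_m^2}\Big).
\]
In particular, for every $\gamma>0$ and $\varepsilon\in(0,1)$, the choices $N\ge CN_\star$ and $D=\lceil Cd/(\delta\varepsilon)^2\rceil$ give an oblivious feature map with $\EE\,\err^2\le\varepsilon^2$ on $\mathcal C(d,\delta)$.
\end{Theorem}

\begin{proof}
Normalize $\|\K\|=1$ as before, and let $\K_N$ be the normalized RFF Gram matrix. Write $\E=\E_1+\E_2$, where $\E_1=\K_N-\K$ satisfies~\eqref{eq:mom} and~\eqref{eq:tail}. Given $\bOmega$, the matrix $\hat\K=\K_N+\E_2$ is the sample covariance of $D$ independent $\mathcal N(0,\K_N)$ vectors, and $\tr\K_N=d$. The Gaussian fourth-moment formula gives
\begin{align*}
\EE\|\E_2\vv\|^2&=\frac1D\EE\big[d\,\vv^\T\K_N\vv+\vv^\T\K_N^2\vv\big]\le\frac{2d}D\vv^\T\K\vv,\\
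\EE(\bell^\T\E_2\bell)^2&=\frac2D\EE(\bell^\T\K_N\bell)^2\le\frac{2s^2}D\Big(1+\frac\kappa N\Big).
\end{align*}
The norm of such a Gaussian vector has eighth moment at most $105d^4$, so $\EE\|\E_2\|_F^4\le Cd^4/D^2$ as in~\eqref{eq:mom}. When $\|\E_1\|\le\delta_m/8$, we have $\|\K_N\|\le2$ and $\dim(\K_N)\le2d$. Lemma~\ref{lem:cov} with $t=2\log(2d)$ then shows that $\|\E_2\|>\delta_m/8$ has conditional probability at most $d^{-2}/2$. Hence $\PP(\|\E\|>\delta_m/4)\le d^{-2}$. We conclude by taking expectations in Lemma~\ref{lem:pert}, as for Theorem~\ref{thm:upper}.
\end{proof}

Compression costs $O(ND)$ additional local operations per point. In return, neither $\gamma$ nor any logarithm enters the feature dimension.

\subsection{Optimality Among Oblivious Feature Maps}

\begin{Theorem}[Lower bound for oblivious feature maps]\label{thm:oblivious}
There are universal constants $c,d_0>0$ with the following property. Let $\min(d,1/\gamma)\ge d_0$, $\delta,\varepsilon\in(0,c]$ and $p\ge(\delta\varepsilon)^{-2}$. If an oblivious feature map $\phi\colon\RR^p\to\RR^D$ has $\EE\,\err\le\varepsilon$ on every instance of $\mathcal C(d,\delta)$ in $\RR^p$ with $m=1$, then
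\[
D\ge c\,\frac{\min(d,1/\gamma)}{\delta^2\varepsilon^2}.
\]
\end{Theorem}

The proof, in Appendix~\ref{app:obl}, stores a $q\times T$ sign matrix in the target data, with $q=\Theta(\min(d,1/\gamma))$ and $T=\Theta((\delta\varepsilon)^{-2})$. Each of $T$ source data sets reads one column through the signs of the transferred feature. When the source is much larger than the target, the target acts only through its mean feature vector in $\RR^D$. Counting sign patterns then forces $D=\Omega(qT)$.

\begin{Remark}[On the range of $\gamma$]\normalfont
Theorems~\ref{thm:compress} and~\ref{thm:oblivious} match for $\gamma=O(1/d)$. For balanced samples, this is the range in which the alignment term can be comparable to $\K$. Indeed, $n_S=n_T$ gives $\bell^\T\K\bell\le4/\dim(\K)$, so that $\|\bb\bb^\T\|/\|\K\|\le4/(4+\gamma\dim(\K))$.
\end{Remark}

\section{Conclusion and Perspectives}

We have determined, up to universal constants, how many RFFs are needed to reproduce the transferred features of TCA. We have also found the smallest dimension of an oblivious feature map for $\gamma=O(1/d)$. Neither quantity depends on the sample size or on the number of components.

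Two questions remain. For $\gamma\gg1/d$, where the problem approaches kernel PCA, our bounds for general oblivious maps do not match. Also, Theorem~\ref{thm:oblivious} uses high-dimensional, unbalanced data with repeated points, and smaller maps may exist for restricted data, for instance in fixed dimension $p$.

\appendices

\section{Useful Lemmas}
\label{app:lemmas}

\begin{Lemma}[Davis--Kahan, {\cite[Theorem~2]{yws}}]\label{lem:dk}
Let $\V,\V'$ contain top $m$ orthonormal eigenvectors of symmetric matrices $\A,\A'$. Then
$\dist(\V',\V)\le2^{3/2}\|\A'-\A\|_F/(\lambda_m(\A)-\lambda_{m+1}(\A))$.
\end{Lemma}

\begin{Lemma}[Intrinsic matrix Bernstein, \cite{minsker}, {\cite[Chapter~7]{tropp}}]\label{lem:bern}
Let $\Z_k$ be independent centered symmetric matrices with $\|\Z_k\|\le L$ and $\sum_k\EE\Z_k^2\preceq\V$. For $t\ge\|\V\|^{1/2}+L/3$,
\[
\PP\Big(\Big\|\sum_k\Z_k\Big\|\ge t\Big)\le8\dim(\V)\exp\Big(-\frac{t^2/2}{\|\V\|+Lt/3}\Big).
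\]
\end{Lemma}

\begin{Lemma}[Sample covariance, {\cite[Theorem~1 and Corollary~2]{kl}}]\label{lem:cov}
Let $\z_1,\dots,\z_k$ be i.i.d.\ centered vectors with covariance $\V$. Suppose that they are Gaussian, or that their coordinates are independent, of unit variance and bounded by $\sqrt2$. For $t\ge1$ and $r=(\dim(\V)+t)/k$, with probability at least $1-e^{-t}$,
$\|k^{-1}\sum_i\z_i\z_i^\T-\V\|\le C\|\V\|(\sqrt r+r)$.
\end{Lemma}

\begin{Lemma}[Warren,~\cite{warren}]\label{lem:warren}
Let $P_1,\dots,P_M$ be real polynomials of degree at most $3$ in $V\le M$ variables. The vector $(1_{\{P_i(\x)>0\}})_{i\le M}$ takes at most $(12eM/V)^V$ values.
\end{Lemma}

Warren counts patterns without zeros. The form above follows by fixing one point for each pattern and subtracting a small positive constant from every $P_i$.

\begin{Lemma}[Residual bound]\label{lem:res}
Let $\B$ be symmetric with $\lambda_1>\lambda_2$ and top unit eigenvector $\uu$, and let $\bP_2$ be the projector on the eigenspace of $\lambda_2$. For symmetric $\bDelta$, every top unit eigenvector $\hat\uu$ of $\B+\bDelta$ satisfies
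\[
\|\hat\uu-\uu\|\ge\frac{\|\bP_2\bDelta\uu\|}{\lambda_1-\lambda_2+2\|\bDelta\|}.
\]
\end{Lemma}

\begin{proof}
If $\hat\lambda$ is the eigenvalue of $\hat\uu$, then $\bP_2\bDelta\hat\uu=(\hat\lambda-\lambda_2)\bP_2(\hat\uu-\uu)$. Now use $|\hat\lambda-\lambda_1|\le\|\bDelta\|$ and $\|\bP_2\bDelta(\hat\uu-\uu)\|\le\|\bDelta\|\|\hat\uu-\uu\|$.
\end{proof}

\begin{Lemma}[Generic weights]\label{lem:generic}
Fix vectors $\y_0,\dots,\y_r$. For Lebesgue-almost every $\ww$, the nonzero eigenvalues of $\sum_{a<b}w_aw_b(\y_a-\y_b)(\y_a-\y_b)^\T$ are simple.
\end{Lemma}

\begin{proof}
Restrict the matrix to the span of the differences. Its discriminant is a polynomial in $\ww$, so one good $\ww$ is enough. Relabel so that $\z_a=\y_a-\y_0$, $1\le a\le k$, is a basis of the span, and set $w_a=0$ for $a>k$. Choose $w_1\gg\dots\gg w_k>0$ successively. Each new term of $\sum_aw_a\z_a\z_a^\T$ raises the rank by one, creates a small eigenvalue, and moves the others only slightly. So this sum has simple spectrum. It is the limit, as $w_0\to\infty$, of our matrix divided by $w_0$.
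\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Reduction to Weighted Sites}

By scaling, take $\sigma=1$. Suppose that the data occupy distinct sites $\y_a$, with $n_a=n_*w_a$ points at site $a$ for some $n_*>0$. Let $\nu_a$ be the sum of the $\ell_i$ at that site, and let $\bG$ be the kernel matrix of the sites. Put
\[
|\ww|=\sum_aw_a,\qquad \M=\diag(\ww),\qquad\bPi=\I-\sqrt{\ww}\sqrt{\ww}^\T/|\ww| .
\]
The isometry $J_{ia}=1_{\{\x_i=\y_a\}}/\sqrt{n_a}$ satisfies $\bH\J=\J\bPi$ and $\K=n_*\J\M^{1/2}\bG\M^{1/2}\J^\T$. Hence, up to $\J$ and the factor $n_*$, \eqref{eq:B} becomes
\begin{equation}\label{eq:sites}
s=\gamma+\bnu^\T\bG\bnu,\qquad\bb=\bPi\M^{1/2}\bG\bnu/\sqrt s,\qquad\B=\bPi\M^{1/2}\bG\M^{1/2}\bPi-\bb\bb^\T .
\end{equation}
The same holds for $\hat\B$, with the feature Gram matrix $\hat\bG$ of the sites. We work in these coordinates.

In this appendix, $\y_a=L\kk_a$ for distinct $\kk_a\in\mathbb Z^p$. As $L\to\infty$, we have $\bG\to\I$, and $L\bomega$ modulo $2\pi$ converges in law to the uniform distribution on the torus. So $\hat\bG$ converges in law to
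\[
\hat G_{ab}=\frac1N\sum_{k\le N}\cos\big((\kk_a-\kk_b)^\T\btheta_k\big),\qquad \btheta_k\ \text{i.i.d.\ uniform on }[0,2\pi)^p .
\]
In this limit, the intrinsic dimension is $|\ww|/\max_aw_a$ and the relative gap is $(\lambda_1-\lambda_2)/\max_aw_a$.

It is enough to bound from below, in the limit model, the expected distance from $\uu_1$ to the set of top unit eigenvectors of $\hat\B$, with the constraints of $\mathcal C(d,\delta)$ satisfied strictly. This distance is a lower semicontinuous function of $(\uu_1,\hat\B)$, so strict lower bounds persist for large finite $L$. For finite $L$ we have $\hat\B\ne0$ almost surely, so the distance is the same when computed in $\RR^n$. By semicontinuity and Fatou's lemma, the bounds also persist when repeated points are moved slightly apart, which makes $\K\succ0$.

From now on $\bG=\I$, $\E=\hat\bG-\I$ and $\bDelta=\hat\B-\B$. By Parseval's identity, each entry of $\hat\bG\vv$ is an average of $N$ independent terms with second moment at most $\|\vv\|^2$. Thus
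\begin{equation}\label{eq:var}
\EE\|\M^{1/2}\E\vv\|^2\le|\ww|\,\|\vv\|^2/N .
\end{equation}

\subsection{The Term $d/(\delta\varepsilon)^2$}

Take sites $0,\dots,q$ with $q\ge2$, $w_0=1+\eta$ and $w_1=\dots=w_q=1$, where $\eta\in[8\delta,9\delta]$ is rational. Split each site equally between source and target, so that $\bnu=0$. Let $\rho=\|\bPi\ee_0\|$ and $\hh=\bPi\ee_0/\rho$. Then $\rho^2\ge1/2$, $h_0=\rho$ and
\[
\B=\bPi+\eta\rho^2\hh\hh^\T,\qquad\bDelta=\bPi\M^{1/2}\E\M^{1/2}\bPi .
\]
The top eigenvector is $\hh$, the relative gap is at least $2\delta$, and the intrinsic dimension is below $q+1$. The eigenspace of $\lambda_2=1$ consists of the vectors that vanish at site $0$ and sum to zero.

Let $\kk_a=\ee_a\in\mathbb Z^{q+1}$, assume $q\le2N$, and put $\xi=\sqrt{q/N}$. The entries of $\E$ above the diagonal are uncorrelated with variance $1/(2N)$, and its diagonal is zero. For $\vv=(\ee_a-\ee_b)/\sqrt2$ with distinct $a,b\ge1$, the coefficients of $E_{0a}$ and $E_{0b}$ in $\vv^\T\bDelta\hh=\vv^\T\E\M^{1/2}\hh$ are $\pm\rho\sqrt{w_0/2}$. So $\EE(\vv^\T\bDelta\hh)^2\ge1/(4N)$. Summing over $\lfloor q/2\rfloor$ disjoint pairs shows that $Z=\|\bP_2\bDelta\hh\|$ has $\EE Z^2\ge\xi^2/12$.

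The matrix $\hat\bG$ is the mean of the sample covariances of the vectors $\sqrt2\cos\btheta_k$ and $\sqrt2\sin\btheta_k$. Integrating Lemma~\ref{lem:cov} gives $\EE\|\bDelta\|^4\le C\xi^4$. Put $Y=9\delta+2\|\bDelta\|$. Lemma~\ref{lem:res}, Cauchy--Schwarz and $Z\le\|\bDelta\|$ give
\begin{equation}\label{eq:lbA}
\EE\,\err\ge\EE\frac ZY\ge\frac{(\EE Z^2)^2}{\EE[Z^3Y]}\ge\frac{c\,\xi}{\delta+\xi},\qquad\xi=\sqrt{q/N}.
\end{equation}

\subsection{The Term $d\log(d)/\delta^2$}

Keep the same weights and $\bnu=0$, but let $p=1$ and $k_a=a$. We show that for large $q$ and a small universal $c_1$,
\begin{equation}\label{eq:lbB}
q\le N\le c_1q\log(q)/\delta^2\quad\Longrightarrow\quad\EE\,\err\ge1 .
\end{equation}
For $1\le j<q$, let $\varphi_j=2\pi j/q$ and $\ff_j=q^{-1/2}\sum_{a=1}^qe^{\ii a\varphi_j}\ee_a$. Since $\M^{1/2}\bPi\ff_j=\ff_j$, the top eigenvalue $\hat\lambda$ of $\hat\B$ satisfies
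\[
\hat\lambda\ge\ff_j^*\hat\bG\ff_j=\frac1N\sum_kg_j(\theta_k),\qquad
g_j(\theta)=\frac{F(\theta-\varphi_j)+F(\theta+\varphi_j)}2 ,
\]
where $F(x)=|\sum_{a=1}^qe^{\ii ax}|^2/q$. The function $g_j$ has mean $1$ and values in $[0,q]$. On the arc $I_j=\{|\theta-\varphi_j|<\pi/q\}$ it is at least $2q/\pi^2\ge q/5$.

We use the classical second-moment method for mixtures. Put $t=\sqrt{\log(q)/(2Nq)}$. Under $\PP_j$, let the $\theta_k$ be i.i.d.\ with density $1+t(q1_{I_j}-1)$ relative to the uniform law, and let $\Lambda_j$ be the likelihood ratio of the sample. The arcs are disjoint, so
\[
\EE\Lambda_i\Lambda_j=(1-t^2)^N\le1\quad(i\ne j),\qquad\EE\Lambda_j^2\le e^{Nt^2q}=\sqrt q .
\]
The uniform mixture of the $\PP_j$ thus has $\chi^2$-divergence at most $\sqrt q/(q-1)$ from $\PP$. Their total variation distance tends to $0$ as $q\to\infty$.

Under $\PP_j$, the mean of $g_j$ lies in $[1-t+tq/5,\,1+tq]$, and its variance is at most $q(1+tq)$. For $q\ge20$, Chebyshev's inequality and $N\ge q$ give
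\[
\PP_j(\hat\lambda<1+tq/10)\le400\Big(\frac1{Nt^2q}+\frac1{Nt}\Big)\le\frac C{\sqrt{\log q}} .
\]
Hence $\hat\lambda\ge1+tq/10$ with $\PP$-probability $1-o(1)$. For small $c_1$ we have $tq\ge180\delta$, so on this event $\hat\lambda-\lambda_1\ge tq/20$. The identity $(\hat\lambda-\lambda_1)\hh^\T\hat\uu=\hat\uu^\T\bDelta\hh$ then gives $|\hh^\T\hat\uu|\le20\|\bDelta\hh\|/(tq)$ for every top unit eigenvector $\hat\uu$. By~\eqref{eq:var}, the right-hand side has second moment $O(1/\log q)$. The error therefore tends to $\sqrt2$ in probability, uniformly in $N$ and $\delta$, which proves~\eqref{eq:lbB}.

\subsection{The Term $1/(\gamma\delta^2\varepsilon^2)$}

Let $Q_0\le Q\le\min(N,1/(144\gamma))$ be an integer, with $Q_0$ a large universal constant. Take $p=1$ and $k_a=a$ for $-2\le a\le2Q$, with
\[
w_0=2,\qquad w_{-1}=w_{-2}=1,\qquad w_a=1/Q\quad(a\ge1).
\]
Then $|\ww|=6$ and the intrinsic dimension is $3$. Put
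\[
\vv=\frac{\ee_{-1}-\ee_{-2}}{\sqrt2},\qquad\z=\frac1{\sqrt{2Q}}\sum_{a\ge1}(-1)^a\ee_a,\qquad
\bar\bnu=x\Big(\ee_0-\frac{\ee_{-1}+\ee_{-2}}2\Big)+\beta\vv+\zeta\z .
\]
Here $\beta=4\delta$, the number $x\in[0.45,0.55]$ is chosen below, and $\zeta>0$ is defined by $\|\bar\bnu\|^2=\frac32x^2+\beta^2+\zeta^2=1-36Q\gamma$. This forces $\zeta\in[1/2,1]$. Let $\bnu=\bar\bnu/(6\sqrt Q)$, so that $s=1/(36Q)$ and $\bar\bnu=\bnu/\sqrt s$.

\emph{Step 1: choice of $x$.} The matrix $\A=\bPi\M\bPi$ satisfies $\A\vv=\vv$ and $\A\z=\z/Q$. Consider the space with orthonormal basis $\ee_0$, $(\ee_{-1}+\ee_{-2})/\sqrt2$, $(2Q)^{-1/2}\sum_{a\ge1}\ee_a$. There, $\sqrt\ww$ is proportional to $(1,1,1)$ and $\M=\diag(2,1,1/Q)$. The plane with basis $(1,0,-1)/\sqrt2$, $(1,-2,1)/\sqrt6$ is invariant under $\A$, and in this basis
\[
\A-\I=\frac1{\sqrt3}\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(1/Q),\qquad
\bPi\M^{1/2}\Big(\ee_0-\frac{\ee_{-1}+\ee_{-2}}2\Big)=\begin{pmatrix}1\\2/\sqrt3\end{pmatrix}.
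\]
Off this plane and $\vv$, the eigenvalues of $\A$ are $0$ and $1/Q$. So the restriction $\A'$ of $\A$ to $\vv^\perp$ has one eigenvalue above $3/2$ and all others below $1/2$. Write $\bb=\bb_0+\beta\vv$, where $\bb_0\perp\vv$ and $\|\bb_0\|^2\le2$. The display gives $\bb_0^\T(\A'-\I)^{-1}\bb_0=4x^2+O(1/Q)$. By continuity, we can choose $x$ so that this number equals $1$.

Let $\bg$ be the unit vector along $(\A'-\I)^{-1}\bb_0$. Then $\B_0=\A-\bb_0\bb_0^\T$ has eigenvalue $1$ on $\bg$ and on $\vv$. Its other eigenvalues are below $1/2$, because $\B_0\preceq\A$. Moreover, $\alpha=\bb_0^\T\bg=1/\|(\A'-\I)^{-1}\bb_0\|$ lies in $[1/3,\sqrt2]$.

\emph{Step 2: integer counts.} Let $n=12Q\lceil\delta^{-2}\rceil$, so that each $n_a=nw_a/6$ is even. Round the numbers $x/(12\sqrt Q)$, $\beta/(6\sqrt{2Q})$ and $\zeta/(6\sqrt2\,Q)$ down to multiples of $4/n$. The entries of $\bnu$ are then multiples of $4/n$, sum to zero, and satisfy $|\nu_a|\le w_a/3$. Giving $n_a/2+n\nu_a/4$ points of site $a$ to the source realizes $\bnu$ with $n_S=n_T$. The new vector $\bar\bnu=\bnu/\sqrt s$ has norm at most $1$ and the same form as before, with coefficients changed by $O(\delta^2)$. Keeping $\bb_0,\bg,\alpha,\beta$ from Step~1,
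\[
\B=\B_0-\beta(\bb_0\vv^\T+\vv\bb_0^\T)+O(\delta^2).
\]

\emph{Step 3: the top two eigenvectors.} By Weyl's inequality, $\lambda_1,\lambda_2=1+O(\delta)$ and $\lambda_3\le1/2+O(\delta)$. Let $\bP$ be the projector on the span of $\bg$ and $\vv$. For $i=1,2$, applying $\I-\bP$ to $\B\uu_i=\lambda_i\uu_i$ gives $(\I-\bP)\uu_i=O(\delta)$. Applying $\bP$ then gives
\[
-\alpha\beta(\bg\vv^\T+\vv\bg^\T)\bP\uu_i=(\lambda_i-1)\bP\uu_i+O(\delta^2).
\]
Since $\uu_1\perp\uu_2$, we get $\lambda_{1,2}=1\pm\alpha\beta+O(\delta^2)$ and, up to sign, $\uu_{1,2}=(\bg\mp\vv)/\sqrt2+O(\delta)$. For small $\delta$, the relative gap $(\lambda_1-\lambda_2)/2$ therefore lies in $(\delta,6\delta)$, and $|\bb^\T\uu_1||\bb^\T\uu_2|\ge\alpha^2/2-O(\delta)\ge1/20$.

\emph{Step 4: fluctuation of the MMD.} Let $r=\hat s/s$, $\psi(\theta)=\sum_a\bar\nu_ae^{\ii a\theta}$ and $\xi=\sqrt{Q/N}\le1$. Then
\[
r-1=\frac1N\sum_k\big(|\psi(\theta_k)|^2-\|\bar\bnu\|^2\big).
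\]
We have $\EE|\psi|^2\le1$ and $|\psi|^2\le2Q+3$. On the arc $|\theta-\pi|\le\pi/(2Q)$, the alternating part gives $|\psi|\ge c\sqrt Q$. So $\EE(r-1)^2=\Theta(\xi^2)$ and $\EE(r-1)^4\le C(\xi^4+\xi^6)\le C\xi^4$. Since $r-1$ is centered, H\"older's inequality gives $\EE(r-1)_+=\frac12\EE|r-1|\ge c\xi$. By the Paley--Zygmund inequality, $\PP(r\ge1+c_2\xi)\ge c_2$ for a universal $c_2\in(0,1)$.

With $\y=\bPi\M^{1/2}\E\bar\bnu$, we have $\hat\bb=(\bb+\y)/\sqrt r$. Thus $\bDelta=\chi\bb\bb^\T+\bDelta'$, where
\[
\chi=1-1/r,\qquad\bDelta'=\bPi\M^{1/2}\E\M^{1/2}\bPi-(\bb\y^\T+\y\bb^\T+\y\y^\T)/r .
\]
By~\eqref{eq:var}, $\EE\|\y\|^2\le6/N$ and $\EE\|\M^{1/2}\E\M^{1/2}\|_F^2\le36/N$. So, with probability at least $c_2/2$, both $\chi\ge c_2\xi/2$ and $\|\bDelta'\|\le C/\sqrt N=C\xi/\sqrt Q$ hold. For large $Q_0$, the latter is at most $\chi/40$. On this event $|\uu_2^\T\bDelta\uu_1|\ge\chi/40$ and $\|\bDelta\|\le3\chi$. Lemma~\ref{lem:res} gives
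\begin{equation}\label{eq:lbC}
\EE\,\err\ge\frac{c\,\xi}{\delta+\xi},\qquad\xi=\sqrt{Q/N}.
\end{equation}

\subsection{End of the Proof}

Fix a small universal $c'$. Then take the constant $c$ of the theorem small enough that $(\delta\varepsilon)^2\le c'$ and that $N\le cN_\star$ implies one of the following cases.
\begin{enumerate}
\item[(a)] $N\le c'd/(\delta\varepsilon)^2$. Use~\eqref{eq:lbA} with $q=\min(\lfloor d\rfloor-1,2N)$.
\item[(b)] Case (a) fails and $N\le c'd\log(2d)/\delta^2$. Then $N\ge d$. Use~\eqref{eq:lbB} with $q=\lfloor d\rfloor-1$.
\item[(c)] Case (a) fails and $N\le c'/(\gamma\delta^2\varepsilon^2)$. Then $N\ge d$ and $1/\gamma\ge d$. Use~\eqref{eq:lbC} with $Q=\min(N,\lfloor1/(144\gamma)\rfloor)$.
\end{enumerate}
In cases (a) and (c), $\xi\ge\min(1,\delta\varepsilon/\sqrt{288c'})$, so the bound exceeds $\varepsilon$ when $c'$ and $c$ are small. This proves (i). For (ii), use~\eqref{eq:lbC} with $\gamma=1/(144Q)$ and $N=n=12Q\lceil\delta^{-2}\rceil$, for which $\xi\ge\delta/5$. \hfill$\square$

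\section{Proof of Theorem~\ref{thm:oblivious}}
\label{app:obl}

Take $\sigma=1$ and put
\[
k=\big\lfloor\sqrt{\min(d,1/\gamma)/3}\big\rfloor,\qquad q=k^2,\qquad T=\lfloor(1200\,\delta\varepsilon)^{-2}\rfloor,\qquad\tau=T^{-1/2}.
\]
Then $q\gamma\le1/3$, $2q+1<d$, $T+1\le p$ and $1200\,\delta\varepsilon\le\tau\le2400\,\delta\varepsilon$. Below, $o(1)$ refers to $k\to\infty$ and $\tau\to0$, and is made small by the choice of $d_0$ and $c$.

\subsection{The Instances}

Place $2q+1$ centers $\oo_0$ and $\oo_{a\pm}$, $1\le a\le q$, on the $(T+1)$th coordinate axis, at mutual distances at least $L$. Let $\bS\in\{\pm1\}^{q\times T}$, with rows $\bS_a$ viewed as vectors in the first $T$ coordinates, and let $1\le t\le T$.
\begin{itemize}
\item The target consists of $k$ copies of $\oo_0$ and the $2q$ points $\oo_{a\pm}\pm\tau\bS_a$, so that $n_T=2q+k$. It does not depend on $t$.
\item The source has the $2q+1$ sites $\oo_0$ and $\oo_{a\pm}+\ee_t$. Given positive weights $\ww$ and a large integer $j$, site $i$ carries $\lfloor jw_i\rfloor$ source points. The source does not depend on $\bS$.
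\end{itemize}
Let $j\to\infty$ in~\eqref{eq:sites} with $n_*=j$. The weights of the sites that carry only target points tend to zero. For every fixed function $\phi$, the matrix $\hat\B$ thus converges to a matrix supported on the source sites, where it equals
\begin{equation}\label{eq:Binf}
\hat\B_\infty=\F_t\Big(\I-\frac{\bmu\bmu^\T}{\gamma+\|\bmu\|^2}\Big)\F_t^\T,\qquad
\F_t=\bPi\M^{1/2}\bPhi_t^\T,\qquad\bmu=\frac{\bPhi_t\ww}{|\ww|}-\z_{\bS}.
\end{equation}
Here the columns of $\bPhi_t$ are the features of the source sites, and $\z_{\bS}\in\RR^D$ is the mean feature vector of the target. In the same way, $\B$ converges to a matrix $\B_\infty$, given by~\eqref{eq:Binf} with the exact kernel features.

\subsection{The Exact Solution Reveals a Column of $\bS$}

First let $L\to\infty$ and $\ww=(w_0,1,\dots,1)$ with $w_0\in[1,2]$. On the source sites, the entries of $\bG\bnu$ are
\[
g_0=\frac{w_0}{|\ww|}-\frac k{n_T},\qquad
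g_{a\pm}=\frac1{|\ww|}-\frac{e^{-1\pm\tau S_{at}}}{n_T}=\bar g\mp\frac{S_{at}\sinh\tau}{e\,n_T},\qquad
\bar g=\frac1{|\ww|}-\frac{\cosh\tau}{e\,n_T}.
\]
Also,
\[
s=\gamma+g_0^2+2q\Big(\frac1{|\ww|^2}+\frac1{n_T^2}-\frac{2\cosh\tau}{e|\ww|n_T}\Big),\qquad
qs=q\gamma+\frac54-\frac1e+o(1)\in[0.8,1.3].
\]
Let $\rho=\|\bPi\ee_0\|=1-o(1)$, $\hh=\bPi\ee_0/\rho$ and $\vv=(2q)^{-1/2}\sum_aS_{at}(\ee_{a+}-\ee_{a-})$. The vectors $\hh,\vv$ are orthonormal and lie in the range of $\bPi$. Since $\bPi\M^{1/2}\one=0$, we get $\bb=-\alpha\hh-\beta\vv$ with
\[
\alpha=\frac{\rho\sqrt{w_0}(\bar g-g_0)}{\sqrt s}=(1+o(1))\sqrt{\frac{w_0}{4qs}},\qquad
\beta=\frac{\sqrt{2q}\sinh\tau}{e\,n_T\sqrt s}=\frac{(1+o(1))\,\tau}{e\sqrt{2qs}} .
\]
These numbers do not depend on $\bS$ or $t$, and $\alpha^2\in[1/6,2/3]$, $\beta\in[\tau/5,\tau/3]$. Hence
\[
\B_\infty=\bPi+\eta\hh\hh^\T-\alpha\beta(\hh\vv^\T+\vv\hh^\T)-\beta^2\vv\vv^\T,\qquad\eta=(w_0-1)\rho^2-\alpha^2 .
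\]
We have $\eta<0$ at $w_0=1$ and $\eta>1/4$ at $w_0=2$. Fix $w_0$ so that $\eta=3\delta$.

On the span of $\hh$ and $\vv$, the matrix $\B_\infty-\bPi$ has one eigenvalue at least $3\delta$ and one negative eigenvalue. So $\lambda_1\ge1+3\delta$ and $\lambda_2=1$. The relative gap is at least $3\delta/2$, and the intrinsic dimension is at most $2q+1<d$. The top eigenvector is
\[
\uu_{\bS,t}=\hh\cos\vartheta-\vv\sin\vartheta,\qquad\tan2\vartheta=\frac{2\alpha\beta}{3\delta+\beta^2}\in[48\varepsilon,1],
\]
with $\vartheta\in(0,\pi/8]$. Thus $\sin\vartheta\ge\tan(2\vartheta)/(2\sqrt2)\ge16\varepsilon$.

From any vector $\hat\uu\in\RR^{2q+1}$, guess that $S_{at}=1$ if $\hat u_{a-}-\hat u_{a+}>0$, and that $S_{at}=-1$ otherwise. The component of $\uu_{\bS,t}$ along $(\ee_{a-}-\ee_{a+})/\sqrt2$ is $S_{at}\sin\vartheta/\sqrt q$. Each wrong guess thus contributes at least $\sin^2\vartheta/q$ to $\|\hat\uu-\uu_{\bS,t}\|^2$. The fraction of wrong guesses in column $t$ is at most
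\begin{equation}\label{eq:decode}
\min\Big(1,\frac{\|\hat\uu-\uu_{\bS,t}\|^2}{\sin^2\vartheta}\Big)\le\frac{\|\hat\uu-\uu_{\bS,t}\|}{16\varepsilon}.
\end{equation}

\subsection{Fixing the Feature Map}

There are finitely many pairs $(\bS,t)$. By continuity, we can fix a finite $L$ and a small open ball $\mathcal W$ around $(w_0,1,\dots,1)$ such that two properties hold for all $\bS$, $t$ and $\ww\in\mathcal W$. First, the instance belongs to $\mathcal C(d,\delta)$ for all large $j$. Second, a top unit eigenvector of $\B_\infty$ lies within $\varepsilon$ of $\uu_{\bS,t}$.

If $\F_t\ne0$, let $\hat\uu_{\bS,t}$ be a top unit eigenvector of $\hat\B_\infty$ nearest to $\uu_{\bS,t}$. If $\F_t=0$, let $\hat\uu_{\bS,t}=0$. We claim that
\begin{equation}\label{eq:liminf}
\|\hat\uu_{\bS,t}-\uu_{\bS,t}\|\le\varepsilon+\liminf_{j\to\infty}\err .
\end{equation}
If $\F_t\ne0$, then $\hat\B_\infty\neq0$, because the middle factor in~\eqref{eq:Binf} is positive definite. Limit points of top unit eigenvectors of $\hat\B$ are then supported on the source sites and are top eigenvectors of $\hat\B_\infty$, which gives~\eqref{eq:liminf}. If $\F_t=0$, then $\phi$ is constant on the source. So is some top eigenvector of $\hat\B$ in $\RR^n$: take any of them if $\hat\B\ne0$, and $\one/\sqrt n$ otherwise. This vector is asymptotically orthogonal to the exact top eigenvector, whose limit is supported on the source sites and is orthogonal to $\sqrt\ww$. So $\err\to\sqrt2$, and~\eqref{eq:liminf} holds again.

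By the hypothesis and Fatou's lemma, the left-hand side of~\eqref{eq:liminf} has expectation at most $2\varepsilon$ over $\phi$, for each $\ww,\bS,t$. Now draw $\ww$ uniformly from $\mathcal W$, independently of $\phi$. The matrix $|\ww|\F_t^\T\F_t$ has the form in Lemma~\ref{lem:generic}. So almost surely every $\A_t=\F_t\F_t^\T$ has simple nonzero eigenvalues.

We can therefore fix $(\phi,\ww)$ with this property for which the average of $\|\hat\uu_{\bS,t}-\uu_{\bS,t}\|$ over $(\bS,t)$ is at most $2\varepsilon$. Let $\hat\bS$ be the matrix of guesses made from $\hat\uu_{\bS,1},\dots,\hat\uu_{\bS,T}$, and let $M=qT$. By~\eqref{eq:decode} and Markov's inequality, at least half of all $\bS$ differ from their $\hat\bS$ in at most $M/4$ entries. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the sign matrices. Hence
\begin{equation}\label{eq:many}
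\hat\bS\ \text{takes at least}\ \tfrac12e^{M/8}\ge e^{M/16}\ \text{values}.
\end{equation}

\subsection{Counting Sign Patterns}

We express $\hat\uu_{\bS,t}$ as a cubic polynomial in $\z_{\bS}$ and a few auxiliary variables. Let $\F_t\ne0$, and let $\hat\lambda>0$ be the top eigenvalue of $\hat\B_\infty$. By~\eqref{eq:Binf}, $(\A_t-\hat\lambda\I)\hat\uu_{\bS,t}$ is a multiple of $\F_t\bmu$. By interlacing, $\lambda_2(\A_t)\le\hat\lambda\le\lambda_1(\A_t)$.

Suppose that both inequalities are strict. Write $\adj(\A_t-\lambda\I)=\sum_{l=0}^{2k^2}\lambda^l\mathbf C_{t,l}$. For some scalar $\theta$, we have $\hat\uu_{\bS,t}=\sum_l\theta\hat\lambda^l\mathbf C_{t,l}\F_t\bmu$. To keep the degree bounded, write $l=2kl_1+l_2$ with $0\le l_1\le k$ and $0\le l_2<2k$. Then $\theta\hat\lambda^l=x_{l_1}y_{l_2}$, where $x_{l_1}=\theta\hat\lambda^{2kl_1}$ and $y_{l_2}=\hat\lambda^{l_2}$.

Suppose instead that $\hat\lambda=\lambda_i(\A_t)$ with $i\in\{1,2\}$. This eigenvalue is nonzero and hence simple. So $\hat\uu_{\bS,t}$ is a linear combination of the $i$th eigenvector $\ff_{t,i}$ of $\A_t$ and of $(\A_t-\lambda_i(\A_t)\I)^+\F_t\bmu$, where $+$ denotes the pseudoinverse.

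In every case, including $\F_t=0$,
\[
\hat\uu_{\bS,t}=\sum_{l=0}^{2k^2}x_{l_1}y_{l_2}\mathbf C_{t,l}\F_t\bmu
+\sum_{i=1}^2\Big(x_i'\,(\A_t-\lambda_i(\A_t)\I)^+\F_t\bmu+y_i'\,\ff_{t,i}\Big)
\]
for suitable values of the $3k+5$ variables $x_{l_1},y_{l_2},x_i',y_i'$. Since $\bmu$ is affine in $\z_{\bS}$, the right-hand side is a polynomial of degree at most $3$ in these variables and $\z_{\bS}$. Its coefficients do not depend on $\bS$.

Use separate auxiliary variables for each $t$. The entries of $\hat\bS$ then record which of $M$ fixed polynomials of degree at most $3$ are positive, at a point with
\[
V=D+(3k+5)T
\]
coordinates. If $V\le M/200$, Lemma~\ref{lem:warren} bounds the number of values of $\hat\bS$ by $(2400e)^{M/200}<e^{M/16}$, which contradicts~\eqref{eq:many}. Therefore, for large $k$,
\[
D\ge\Big(\frac{k^2}{200}-3k-5\Big)T\ge\frac{qT}{400}\ge c\,\frac{\min(d,1/\gamma)}{\delta^2\varepsilon^2}.
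\]
This proves Theorem~\ref{thm:oblivious}. \hfill$\square$

\end{document}
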